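# Time-optimal Convexified Reeds–Shepp Paths for a Rolling Robot: A Curvature Criterion for Chattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rolling robot with an internal drive unit is a convexified Reeds–Shepp (CRS) vehicle on two surfaces at once, the ground and the shell. This article studies its time-optimal paths when position, heading and shell attitude are all prescribed. The surfaces are complete and oriented, and the shell has the larger Gaussian curvature. We identify an explicit function $Q$ of the curvatures whose sign governs the structure of the paths. If the surfaces are real analytic and $Q>0$ everywhere, every optimal path is a finite concatenation of tight turns, turns in place and generalized elastic arcs. For an analytic shell on a plane, some optimal path has this form. If $Q<0$ somewhere, every optimal path reverses infinitely many times for an open set of boundary conditions. For a ball on simply connected ground of constant curvature, finite concatenations therefore suffice exactly when that curvature is non-negative. No finite list of such concatenations ever suffices: maneuvers of duration at most $\ell$ can require at least a constant times $\log(1/\ell)$ segments.

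## I. Introduction

Time-optimal paths serve as motion primitives because, for the classical vehicle models, they consist of a few simple pieces. Li, Kumar, Darbha and Zhou [1] established this for a CRS vehicle on a sphere, with a sufficient list of 23 types of at most six segments. Their applications include travel over uneven terrain and spherical robots driven by an internal drive unit (IDU).

For the spherical robot, [1] prescribes only the pose of the shell relative to the IDU. The robot stops wherever the maneuver takes it. A robot that must reach a given place with its sensor port on top faces a six-dimensional problem, in which the same two controls steer one vehicle on the ground and another on the shell.

This article treats that problem, allowing both surfaces to have variable curvature. Let $K_0$ and $K_1$ be the Gaussian curvatures of the ground and the shell at the contact point, and assume $D=K_1-K_0>0$. The deciding quantity is

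$$Q=K_0K_1+D\,X^2\!\left(\frac{K_0}{D}\right),\tag{1}$$

where $X$ denotes differentiation along straight rolling. For constant curvatures, $Q=K_0K_1$.

The contributions, collected in Theorem 1, are the following.

1) Finite concatenations of three motion primitives suffice for analytic surfaces when $Q>0$ everywhere or the ground is a plane.

2) For smooth surfaces with $Q<0$ somewhere, infinitely many reversals (chattering) are unavoidable on an open set of boundary conditions.

3) For every pair of smooth surfaces with $D>0$, the number of segments needed is unbounded, even among arbitrarily short maneuvers.

Section II reviews earlier work. Section III sets up the problem and applies the Pontryagin Maximum Principle (PMP). Section IV explains the role of $Q$. Sections V–VII prove the three results, Section VIII specializes them to a ball, and Section IX concludes. Table I lists the main symbols.

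**Table I. Key symbols**

| Symbol | Description |
|---|---|
| $M_0,M_1$ | Ground and shell |
| $v,u$ | Speed and turning rate |
| $X,Y,V$ | Forward, lateral and turning vector fields |
| $a,c$ | Switching functions of $v$ and $u$ |
| $N,P,A,B$ | Auxiliary functions defined in (6) |
| $\mathsf C,\mathsf T,\mathsf E$ | Tight turn, turn in place, elastic arc |
| $\lesssim$ | Inequality up to a positive constant factor |

## II. Related Work

### A. Finite Lists of Time-optimal Paths

The planar lists are due to Dubins [2] and to Reeds and Shepp [3]. Sussmann and Tang [4] introduced the convexified model, and [1] treated it on the sphere. For driftless two-input systems in dimension three, Sigalotti [5] bounded short optimal paths by five arcs under bracket independence conditions.

Ardentov, Le Donne and Sachkov [6] single out two questions for such problems: whether a piecewise smooth minimizer always exists, and whether the number of pieces is uniformly bounded. They answer both affirmatively for the maximum norm on the Cartan group.

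### B. Optimal Rolling

Without a bound on the turning rate, shortest paths of a ball on a plane are Euler elastica [7], [8]. Constant-curvature ground is considered in [9], and general pairs of surfaces in [10, Ch. 24]. In [11], extremals are computed when the velocity of the contact point lies in a convex set. Ohsawa [12] studies a sub-Riemannian problem for an internally driven robot with free terminal attitude. These works do not impose a CRS constraint.

### C. Chattering

Optimal controls with infinitely many switchings were discovered by Fuller [13]. The standard reference is [14], and restrictions valid for generic systems appear in [15]. Chattering occurs for the Dubins vehicle with controlled angular acceleration [16]. Lokutsievskiy and Zelikin [17] embedded Fuller's problem in sub-Finsler manifolds, including a Carnot group.

Section VII uses the same embedding idea, together with the quadratic form behind the rigidity of straight rolling [18]. Section VI uses a weighted scaling, as in [14], but its limiting system differs from Fuller's. The monotone quantity in Section V is in the style of Weiss's formula for obstacle problems [19].

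## III. Problem Formulation

### A. The rolling CRS problem

Throughout, $M_0$ and $M_1$ are smooth, complete, connected, oriented Riemannian surfaces, and $D=K_1-K_0>0$ for every pair of points. A configuration is a pair of unit heading vectors, one at each contact point. The configuration space is thus $\mathcal M=UM_0\times UM_1$.

On $UM_i$, let $X_i$ be the geodesic field and $V_i$ the generator of rotations of the heading. With $Y_i=[V_i,X_i]$, the structure equations are

$$[V_i,Y_i]=-X_i,\qquad [X_i,Y_i]=K_iV_i.$$

Write $X=X_0+X_1$, and similarly $Y$ and $V$. Rolling without slipping or twisting gives both contact curves the same speed and turning rate. The problem is to join two configurations in minimum time subject to

$$\dot q=vX(q)+uV(q),\qquad |v|\le1,\quad |u|\le1.\tag{2}$$

Other positive bounds reduce to these by scaling length and time, which preserves the sign of $Q$. For a round shell, the second factor of (2) is the model of [1].

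Put $W=[X,Y]=K_0V+DV_1$. Modulo $X,Y,V,V_1$, we have $[X,W]=-DY_1$ and $[Y,W]=DX_1$, so the system is bracket generating. By the theorems of Chow and Filippov [10], optimal paths exist and the minimum time is continuous. Subpaths of an optimal path are optimal, and $\max(|u|,|v|)=1$ almost everywhere on it.

### B. Applying PMP

By PMP [20], an optimal path carries a nonzero covector $\lambda(t)$ solving the adjoint equation. Let $a_i,b_i,c_i$ be its values on $X_i,Y_i,V_i$, and let $a,b,c$ be the sums over $i=0,1$. Then

$$\dot a_i=ub_i,\qquad \dot b_i=-ua_i+vK_ic_i,\qquad \dot c_i=-vb_i,\tag{3}$$

$$va=|a|,\qquad uc=|c|,\qquad |a|+|c|\equiv H\ge0.\tag{4}$$

Relations involving the controls are understood almost everywhere.

Three symmetries will be used: reversing time (with $\lambda\mapsto-\lambda$), reversing both orientations, and reversing both headings. They send $(v,u)$ to $(-v,-u)$, $(v,-u)$ and $(-v,u)$, respectively. Each preserves optimality, (3), (4) and $Q$.

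### C. Geometric meaning of the optimal control actions

**Definition 1.** A *segment* is a path of one of the following types.

- $\mathsf C$: $v=\pm1$ and $u=\pm1$ are constant.
- $\mathsf T$: $v=0$, and $u=\pm1$ is constant.
- $\mathsf E$: $v=\pm1$ is constant and, for some functions $\zeta,\alpha$,

$$u=D\zeta,\qquad \ddot\zeta+K_1\zeta=\alpha u,\qquad \dot\alpha=-u\dot\zeta.\tag{5}$$

Straight rolling is the $\mathsf E$ segment with $\zeta=0$. For constant curvatures, (5) becomes the elastica equation $\ddot u+u^3/2=\text{const}\cdot u$.

**Lemma 1.** *An optimal path with $H=0$ is a finite concatenation of $\mathsf T$ segments and straight rolls.*

*Proof.* See Appendix A. ∎

From now on, covectors with $H>0$ are normalized by $H=1$. An interval on which $ac\ne0$ is a $\mathsf C$ segment. On an interval where $c\equiv0$, we have $a=v=\pm1$ and $b\equiv0$. Then (3) gives $u=Dc_1$ and (5), with $(\zeta,\alpha)=(c_1,va_1)$. Such an interval is an $\mathsf E$ segment.

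**Definition 2.** A *hump* of a function is an interval such that the function vanishes at both ends and nowhere inside.

## IV. Brief Analysis of the Optimal Paths

Near a zero of $a$, the control $u$ is constant. By symmetry take $u=1$, so that $c=1-|a|$. With $F=K_0/D$, define

$$N=c_1+F,\quad P=XF-b_1,\quad A=YF+a_1,\quad B=\frac QD-K_1N.\tag{6}$$

Since $v|a|=a$ and $B=X^2F-K_1c_1$, equations (3) give

$$\dot a=b,\qquad \dot b=vDN-(1+K_0)a,\qquad \dot N=vP,\qquad \dot P=A+vB.\tag{7}$$

Where $a$ has sign $\sigma=\pm1$, the function $x=|a|$ satisfies

$$\ddot x+(1+K_0)x=DN,\qquad \ddot N=\mu_\sigma:=B+\sigma A.\tag{8}$$

**Lemma 2.** *A compact interval on which $u\equiv1$, (7) holds and $a\equiv0$ splits into finitely many pieces, each having $v\equiv0$ or $N\equiv P\equiv0$.*

*Proof.* Here $vN=0$, so $N^2$ is constant. If $N\ne0$, then $v=0$. If $N\equiv0$, then $vP=0$. On each component of $\{P\ne0\}$ we then have $v=0$ and, by (3) and (6), $\ddot P=-P$. Every such component not reaching an end of the interval has length $\pi$. ∎

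On pieces of the second kind, $A+vQ/D=0$.

**Definition 3.** A *slow turn* is an extremal with $u=c=1$, $a=b=N=P=0$, $Q\ne0$, and speed $v_*=-DA/Q\in(0,1)$.

A slow turn passes through every configuration where $Q\ne0$, with any prescribed initial speed in $(0,1)$. Indeed, these conditions determine the initial covector. The feedback $v=-A/B$ keeps $P=N=0$, and then $(a,b,c-1)$ solves a homogeneous linear system with zero data. Slow turns are smooth and can be prolonged slightly.

**Lemma 3.** *Let $\gamma$ be a slow turn, with $u_*=1$, or a straight roll, with $u_*=0$ and $v_*=1$. Near $\gamma(0)$ there are coordinates $(s,y,n,\psi)$, $y\in\mathbb R^3$, and a smooth function $\Theta$ such that*

$$\gamma(t)=(t,0,0,0),\qquad \Theta(\gamma(t))=u_*t,\qquad \partial_\psi\Theta=u_*.$$

*With $\varrho=|n|+|y|$, all bounded controls give*

$$\begin{aligned}
\dot s&=\frac{v\cos\psi}{v_*(s)}+vO(\varrho),&\qquad \dot\psi&=u-\frac{u_*v\cos\psi}{v_*(s)}+vO(\varrho),\\
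\dot n&=v\sin\psi+vO(\varrho),& \dot y&=vO(\varrho),\\
\dot\Theta&=u_*u-vf\cos\psi,& f&=h(s)n^2+O(|n|^3+\varrho|y|).
\end{aligned}\tag{9}$$

*The remainders are smooth functions of the configuration. The coefficient $h$, evaluated along $\gamma$, is $-v_*Q/2$ for a slow turn and $D/2$ for a straight roll.*

*Proof.* See Appendix B. ∎

By Gronwall's inequality, a short path with $y=0$ at one end satisfies

$$\sup|y|\lesssim\int|n|\,dt.\tag{10}$$

**Lemma 4.** *(a) A slow turn with $Q>0$ is not optimal. (b) A slow turn followed by a $\mathsf T$ segment with $u=1$ is not optimal.*

*Proof.* See Appendix C. ∎

Slow turns are thus eliminated when $Q>0$. When $Q<0$, some of them will be shown to be optimal, and nearby optimal paths can enter or leave them only by chattering.

## V. Optimal Paths for $Q>0$ and for Planar Ground

In this section both surfaces are real analytic. When $K_0\equiv0$, the vector $\xi=(a,b,a_1,b_1,c_1)$ solves a homogeneous linear subsystem of (3), so it vanishes everywhere or nowhere. In that case (7) holds whenever $u\equiv1$, regardless of $c$.

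We state two key lemmas, deduce the main result of the section, and then prove the lemmas.

**Lemma 5.** *On an extremal with $H=1$ and finite duration, $c$ has finitely many humps.*

**Lemma 6.** *Consider a solution of (2), (3) and (7) on a compact interval, with $u\equiv1$ and $va=|a|$. Suppose that $Q>0$, or that $K_0\equiv0$ and $\xi\ne0$. Then $a$ has finitely many humps.*

**Proposition 1.** *Let the surfaces be real analytic. If $Q>0$ everywhere, every optimal path is a finite concatenation of segments. If $M_0$ is the Euclidean plane, any two configurations are joined by an optimal path of this form.*

*Proof.* By Lemma 1, assume $H=1$.

*Case 1: $Q>0$.* The zeros of $a$ are covered by finitely many intervals on which $u$ is constant. By Lemmas 5 and 6, the path splits into finitely many intervals on which $ac\ne0$, $c\equiv0$, or $a\equiv0$. The first two kinds are segments.

By Lemma 2, the third kind consists of $\mathsf T$ segments and pieces with continuous speed $v=-DA/Q$. Lemma 4(a) and symmetry exclude $0<|v|<1$ on these pieces. Each is therefore a $\mathsf C$ or $\mathsf T$ segment.

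*Case 2: planar ground and $\xi\ne0$.* The same argument applies. Pieces with $a=N=P=0$ do not occur, because they would give $A=0$ and hence $\xi=0$.

*Case 3: planar ground and $\xi\equiv0$.* Now $u$ is constant, say $u\equiv1$ on $[0,T]$. Among the paths with this $u$ and the same endpoints, choose one having $v\equiv1$ on $[T_1,T]$ with $T_1$ minimal. It exists by weak-* compactness of the controls, and it is optimal. If $T_1=0$, it is a $\mathsf C$ segment.

Otherwise, let $\bar q$ be the path with $u=v=1$ that reaches the target at time $T$. For $u\equiv1$ the planar heading is a known function of time, so (2) is a time-dependent system on $\mathbb R^2\times UM_1$. In this system, $T_1$ is the least time at which the moving point $\bar q(t)$ can be met.

PMP for a moving target [20] supplies a nonzero covector on this five-dimensional manifold. Its components $\xi\ne0$ satisfy (3) and $va=|a|$ on $[0,T_1]$. Lemmas 6 and 2 now apply as in Case 2. ∎

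*Proof of Lemma 5.* Suppose that humps accumulate. By symmetry, they accumulate at $0$ from the right and $v=1$ nearby. Then

$$\ddot c=ua-\lambda(W).$$

Put $g_\pm=\pm a-\lambda(W)$. A positive hump contains a point where $g_+<0$, and a negative hump contains one where $g_->0$. Since $g_+(0)-g_-(0)=2$, only one kind accumulates. We may therefore assume $c\ge0$.

Each hump now starts with $\dot c=0$, so $g_+\ge0$ at its start. Thus $g_+$ takes both negative and non-negative values at arbitrarily small positive times.

On the humps $u=1$. Almost everywhere on $\{c=0\}$ we have $g_+=(1-u)a$. Hence $1-u\lesssim|g_+|$.

Let $\varphi(t)$ be the value of $g_+$ along the solution of (2)–(3) with the same initial data and $u=v=1$. This function is analytic, and

$$|g_+-\varphi|\lesssim\int_0^t(1-u)\lesssim\int_0^t|g_+|.$$

Gronwall's inequality gives $|g_+-\varphi|\lesssim\int_0^t|\varphi|$. So, for small $t>0$, either $g_+\equiv0$ or $g_+$ has a constant strict sign. Both are contradictions. ∎

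*Proof of Lemma 6.* By symmetry, suppose that humps accumulate at $0$ from the right. Then $a(0)=b(0)=0$. We work on a sufficiently short interval $[0,\delta]$ with $a(\delta)=0$.

*Step 1: $N(0)=0$.* If $N(0)>0$, then (8) makes $|a|$ convex on each hump, which is impossible. If $N(0)<0$, put

$$e=\tfrac12b^2+\tfrac12(1+K_0)a^2-DN|a|.$$

Then $e\gtrsim|a|$, and (7) gives $|\dot e|\lesssim|a|$. Since $e(0)=0$, we obtain $a\equiv0$, again a contradiction.

*Step 2: a monotone quantity.* Write $\mu=\mu_{\operatorname{sgn}a}$ where $a\ne0$. Terms with the factor $|a|$ are read as zero elsewhere. Define

$$I=\tfrac12DN^2+aA+|a|B-bP.$$

Using (7) and $\frac{d}{dt}|a|=vb$, we find

$$I=\tfrac12DN^2+2\mu|a|-\frac{d}{dt}(aP),\qquad
\dot I=\tfrac12\dot DN^2+\dot\mu|a|+(1+K_0)aP.\tag{11}$$

In particular, $|\dot I|\lesssim N^2+|a|$ and $I=O(t^3)$. For $\nu\ge\frac12$, set

$$\Phi_\nu=t^{-\nu}I-\nu t^{-\nu-1}aP.$$

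This function is locally Lipschitz on $(0,\delta]$ and equals $t^{-\nu}I$ at the zeros of $a$. By (11),

$$t^{\nu+1}\dot\Phi_\nu=\tfrac12(t\dot D-\nu D)N^2+|a|G_\nu,\tag{12}$$

where

$$G_\nu=t\dot\mu-2\nu\mu+\operatorname{sgn}(a)\left(\frac{\nu(\nu+1)}t+t(1+K_0)\right)P.$$

Thus $\dot\Phi_\nu\le0$ almost everywhere on $\{a=0\}$.

Call a hump $[t_1,t_2]$, of length $\tau$, *tame* if $\int I\gtrsim\int(N^2+|a|)$ over it, with a constant independent of the hump. On a tame hump, the oscillation of $I$ is $O(\tau)$ times its positive mean. Hence $I>0$ on it, and

$$I(t_2)\le(1+O(\tau))I(t_1)\le(t_2/t_1)^{1/2}I(t_1).$$

So $\Phi_\nu(t_2)\le\Phi_\nu(t_1)$. The increment of $\Phi_\nu$ between two zeros of $a$ is the sum of its increments over humps and its integral increment over $\{a=0\}$.

*Step 3: $P(0)=0$.* Suppose not. On each hump $N$ is then monotone with $|\dot N|\gtrsim1$, so $\|N\|_{L^2}\gtrsim\tau^{3/2}$. The boundary value problem (8) gives

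$$\sup|a|\lesssim\tau^{3/2}\|N\|_{L^2}\lesssim\|N\|_{L^2}^2.$$

Therefore $\int|a|\lesssim\tau\int N^2$, and every hump is tame by (11). It follows that $\Phi_1$ is nonincreasing along the zeros of $a$, with limit $0$ as $t\to0$. This contradicts $I>0$ at the ends of a hump.

We conclude that $P(0)=0$, and consequently $a=O(t^4)$.

*Step 4: estimates on the humps.* If $Q>0$, then $B(0)>0$. If $K_0\equiv0$, then $B(0)=0$, and $A(0)\ne0$ because $\xi\ne0$. In either case one of $\mu_\pm(0)$ is positive. By symmetry take $\mu_-(0)>0$. All negative humps are then tame by (11).

Let $\varphi(t)$ be the value of $\mu_+$ along the solution with the same initial data and $v\equiv1$. By analyticity,

$$\varphi=\varphi_0t^j(1+O(t))$$

for an integer $j\ge0$. If $\varphi\equiv0$, take $\varphi_0=j=0$.

The two solutions differ by $O(m)$, where $m(t)=\int_0^t(1-v)$. Also $\dot P=\mu_+-(1-v)B$. On positive humps, therefore,

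$$\mu=\varphi+O(m),\qquad \dot\mu=\dot\varphi+O(m),\qquad P=\int_0^t\varphi-(B(0)+O(t))m.$$

Substitution gives

$$G_\nu=\varphi_0t^j\left[\frac{(\nu-j)(\nu-j-1)}{j+1}+O(t)\right]-\nu(\nu+1)B(0)\frac mt+O(m).\tag{13}$$

If $B(0)>0$, the last two terms have a non-positive sum for small $t$. If $K_0\equiv0$, then $j=0$ and $\varphi_0\ne0$, so those terms are absorbed in the $O(t)$ inside the bracket.

*Step 5: conclusion.* First take $\nu=1$. By (12) and (13), $\dot\Phi_1\lesssim t^{j+2}$ on positive humps. Summing increments gives the upper bound $I\lesssim t^{j+4}$ at the zeros of $a$.

Next take $\nu=j+\frac12$ if $\varphi_0\ge0$, and $\nu=j+2$ if $\varphi_0<0$. Then $G_\nu\le0$ on positive humps. Across each of them $\Phi_\nu$ strictly decreases, because $N\not\equiv0$ there by (8).

Along the zeros of $a$, the function $\Phi_\nu$ is now nonincreasing, and its upper limit at $0$ is non-positive. Thus $I\le0$ at every zero, and $I<0$ at the right end of every positive hump.

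The first inequality excludes negative humps, since they are tame. Hence $a\ge0$. At interior zeros we then have $b=0$ and $I=DN^2/2\ge0$, contradicting the second inequality. ∎

## VI. Optimal Paths for $Q<0$

Analyticity is no longer assumed. We first fix a speed $v_0$. Let

$$\Pi(n,w)=-n^2w+2nw^3-3w^5.$$

There are $k>0$ and $v_0\in(\frac12,1)$ such that

$$v(n^2+\beta nw^2)+vw\,\Pi_n+\omega\,\Pi_w\ge k(n^2+w^4)\tag{14}$$

whenever $\beta\in\{0,-\frac12\}$, $|v|\le1$ and $|\omega-(v-1)|\le3(1-v_0)$.

To see this, first put $\omega=v-1$. The left side is then affine in $v$, and its values at $v=1$ and $v=-1$ are

$$n^2+(\beta-2)nw^2+2w^4,\qquad n^2-(\beta+10)nw^2+28w^4.$$

Both are positive definite in $(n,w^2)$. Since $|\Pi_w|\lesssim n^2+w^4$, (14) follows for $v_0$ close to $1$.

Fix a configuration $q$ with $Q(q)<0$. Let $\gamma$ be the slow turn starting at $q$ with speed $v_0$, and let $\lambda_*$ be its covector. The key results are the following.

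**Lemma 7.** *For small $T>0$, $\gamma|_{[0,T]}$ is the unique optimal path between its endpoints.*

**Lemma 8.** *Fix $T>0$ small. Consider an extremal whose duration is sufficiently close to $T$ and whose covector is sufficiently close to $\lambda_*$, uniformly. Then the set where $a=b=N=P=0$ is an interval of positive length, on which the path is a slow turn.*

**Lemma 9.** *Suppose the extremal in Lemma 8 is optimal, and an endpoint $t_1$ of that interval is interior to the path. Then $a$ changes sign infinitely often near $t_1$.*

**Proposition 2.** *If $Q(q)<0$, every neighborhood of $(q,q)$ contains a nonempty open set of endpoint pairs for which every optimal path alternates infinitely often between $v=1$ and $v=-1$.*

*Proof.* Fix $T$ as in Lemmas 7 and 8. Every PMP covector of $\gamma$ has $a\equiv0$, because $|v_*|<1$. By (3), $b=0$, $c$ is constant, and $c_1=-cF$. Differentiating the last relation determines $b_1$ and $a_1$. Thus the covector is a positive multiple of $\lambda_*$.

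Take optimal paths whose endpoints tend to $(\gamma(0),\gamma(T))$, with initial covectors of unit length in an auxiliary norm. Their durations tend to $T$. Along a subsequence, the controls converge weak-*, and the paths and covectors converge uniformly.

The limit path is $\gamma$ by Lemma 7, and the limit covector is nonzero and satisfies (3)–(4). Hence, after normalizing $H=1$, Lemma 8 applies to every optimal path with endpoints near $(\gamma(0),\gamma(T))$.

By Lemma 9, each such path either reverses infinitely often or is a single slow turn close to $\gamma$. These slow turns depend smoothly on eight parameters: the initial configuration, the initial speed and the duration. Their endpoint pairs lie in a compact null subset of the twelve-dimensional manifold $\mathcal M\times\mathcal M$. Removing this subset leaves the required open set. ∎

*Proof of Lemma 7.* A competitor of duration $T'\le T$ stays in the chart of Lemma 3, with all coordinates $O(T)$. Along it $\Theta$ increases by $T$. By (9) and (10),

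$$0\ge T'-T=\int(1-u+vf\cos\psi)=\int(1-u)+h(0)\int vn^2+O(T)\int n^2.\tag{15}$$

Here $h(0)>0$. Put $\tilde n=-n$ and $w=-\psi$. Then

$$\dot{\tilde n}=vw+O(|w|^3+\varrho),\qquad \dot w=\omega+(1-u),\qquad \omega=\frac v{v_0}-1+O(T).$$

For small $T$, (14) applies with $\beta=0$. The function $\Pi(\tilde n,w)$ vanishes at both ends of the path. Moreover, $\Pi_w=O(T)$ and

$$|\Pi_n|\,(|w|^3+\varrho)\lesssim T(n^2+w^4+|y|^2).$$

Integrating (14) and using (10) therefore gives

$$\int vn^2\ge(k-O(T))\int(n^2+\psi^4)-O(T)\int(1-u).$$

For small $T$, this and (15) force $u\equiv1$ and $n\equiv\psi\equiv0$. By (9), $y\equiv0$ and $\dot s=1$, so the competitor is $\gamma$. ∎

*Proof of Lemma 8.* Since $c$ is close to $1$, we have $u\equiv1$ and (7) holds. Let $D_0>0$ and $B_0<0$ be the values of $D$ and $B$ at $\lambda_*(0)$. In this proof, put $n=N/B_0$ and $w=P/B_0$, and divide $a,b$ by $D_0|B_0|$.

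Assign the weights $4,3,2,1$ to $a,b,n,w$, and set

$$r=(a^6+b^8+n^{12}+w^{24})^{1/24}.$$

System (7) becomes

$$\dot a=b,\qquad \dot b=-vn+o(1)r^2,\qquad \dot n=vw,\qquad \dot w=v-v_0+o(1).\tag{16}$$

The terms $o(1)$ are uniformly small when $T$ is small and the covector is close to $\lambda_*$. Define

$$\Lambda=v_0aw-b\left(n-\tfrac12w^2\right)+\Pi(n,w)+\varepsilon\frac{ab}{r^2},$$

with value $0$ at the origin. It is homogeneous of degree five, which exceeds every weight, so it is $C^1$. Without the error terms in (16),

$$\dot\Lambda=v_0(|a|-v_0a)+v\left(n^2-\tfrac12nw^2\right)+vw\Pi_n+(v-v_0)\Pi_w+\varepsilon\left(\frac{b^2}{r^2}+O(|a|)\right).$$

Fix $\varepsilon>0$ small. By (14), this expression is bounded below by a positive multiple of

$$|a|+b^2/r^2+n^2+w^4\gtrsim r^4.$$

The error terms contribute $o(1)r^4$. Hence, along the extremal,

$$\dot\Lambda\gtrsim r^4\gtrsim|\Lambda|^{4/5}.\tag{17}$$

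If $\Lambda>0$ at a time in $[T/3,2T/3]$, then $\Lambda^{1/5}$ grows at a fixed positive rate from that time on. This is impossible when $r$ is uniformly small. The case $\Lambda<0$ is excluded in the same way, backward in time. So $\Lambda\equiv0$, and hence $r\equiv0$, on $[T/3,2T/3]$.

By (17), $r$ also vanishes between any two of its zeros. On the interval $\{r=0\}$, the speed $-A/B$ is close to $v_0$, so the path is a slow turn. ∎

*Proof of Lemma 9.* By symmetry, let $t_1$ be the right endpoint. Suppose that $\sigma a\ge0$ on a short interval $[t_1,t_1+\delta)$ for some $\sigma=\pm1$. Then $b=0$ at every zero of $a$ there.

Since $\mu_\sigma$ is close to $B_0(1-\sigma v_0)<0$, the function $N$ is strictly concave wherever $a\ne0$. We also use that, on a short interval, the solution $x$ of (8) with zero initial data has the sign of $N$ whenever that sign is constant.

No component of $\{a\ne0\}$ starts at $t_1$. Indeed, $N(t_1)=P(t_1)=0$ would give $N<0$ on it, and hence $x<0$.

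There is no hump either. At both of its ends we would have $x=\dot x=0$ and $\ddot x\ge0$, so $N\ge0$. Concavity would give $N>0$ inside, and $x$ could not return to zero.

Thus $a\equiv0$ just after $t_1$. There $N^2$ is constant, so $N\equiv0$ and $vP=0$. By Lemma 8, $P\ne0$, and therefore $v=0$. This contradicts Lemma 4(b). ∎

## VII. The Number of Segments

We use the following form of Fuller's solution [13], [14]. There are $\theta\in(0,1)$ and a function $p\in C^{3,1}[-1,0]$ with these properties:

- $p$ and its first three derivatives vanish at $0$;
- its zeros in $(-1,0)$ are the points $-\theta^i$, $i\ge1$, and it changes sign at each;
- $p^{(4)}=-\operatorname{sgn}p$ almost everywhere.

Put $z_F=p''$ and $u_F=p^{(4)}$.

**Proposition 3.** *For every configuration $q$ and every sufficiently small $\ell>0$, there is a configuration $q_\ell$, within time $\ell$ of $q$, such that no optimal path from $q_\ell$ to $q$ consists of fewer than $\log(1/\ell)/(20\log(1/\theta))$ segments.*

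*Proof.* Let $q_\ell$ be the start of the path on $[-\ell,0]$ that ends at $q$ and has $v=1$, $u(t)=u_F(t/\ell)$. Take an optimal path from $q_\ell$ to $q$, and extend it to $[-\ell,0]$ by an initial rest.

Use Lemma 3 for the straight roll through $q$. Both paths have $\psi=O(\ell)$, $n=O(\ell^2)$, $y=O(\ell^3)$ and $\dot s=v+O(\ell^2)$. Comparing their initial values of $s$ gives $\int(1-v)=O(\ell^3)$ on the optimal path. In particular, the rest lasts $O(\ell^3)$.

Define $z$ by $z''(\tau)=u(\ell\tau)$ and $z(0)=z'(0)=0$. By (9),

$$\psi=\ell z'(t/\ell)+O(\ell^3),\qquad n=\ell^2z(t/\ell)+O(\ell^3),$$

$$\Theta(q_\ell)=h(0)\ell^5\int_{-1}^0z^2+O(\ell^6).$$

The same formulas hold for the reference path with $z_F$. Hence $e=z-z_F$ satisfies $e(-1),e'(-1)=O(\ell)$, and $\int z^2-\int z_F^2=O(\ell)$. Two integrations by parts give

$$\int z_Fe=\int\bigl(p(\tau)u(\ell\tau)+|p(\tau)|\bigr)d\tau+O(\ell)\ge-O(\ell).$$

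It follows that

$$\int e^2=\int z^2-\int z_F^2-2\int z_Fe=O(\ell).\tag{18}$$

We claim that, for small $\ell$, no interval

$$J_i=(-\ell\theta^{i-1},-\ell\theta^{i+1}),\qquad i\ge2,\quad \theta^{5i}\ge\sqrt\ell,$$

lies in a single segment. Suppose otherwise along a sequence $\ell\to0$, and rescale $J_i$ to $J=(-1/\theta,-\theta)$.

By (18), the functions $\theta^{-2i}e(\theta^i\tau)$ tend to zero in $L^2(J)$. Along a subsequence, the rescaled turning rates therefore converge weak-* to a function $u_\infty$ with values $\pm1$ and one jump. This is impossible for $\mathsf C$ and $\mathsf T$ segments, where $u$ is constant.

On an $\mathsf E$ segment, $\zeta=u/D$ is bounded, and (5) gives

$$\frac d{dt}\left(\alpha+\tfrac12D\zeta^2\right)=\tfrac12\dot D\zeta^2.$$

Thus $\alpha$ is a constant plus $O(1)$. After rescaling, $\zeta''=\alpha_\ell u+o(1)$ for constants $\alpha_\ell$, and $\zeta\to u_\infty/D(q)$ weak-*. Testing against a bump function on one side of the jump shows that $\alpha_\ell\to0$. Then $u_\infty''=0$ on all of $J$, a contradiction.

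This proves the claim. The intervals $J_i$ with even $i$ are disjoint, and each contains a junction of segments. Counting them gives the stated bound. ∎

Propositions 1–3 together give the main result.

**Theorem 1.** *Consider (2) for complete, connected, oriented smooth surfaces with $K_1>K_0$ at every pair of points.*

1. *If the surfaces are real analytic and $Q>0$ everywhere, every time-optimal path is a finite concatenation of $\mathsf C$, $\mathsf T$ and $\mathsf E$ segments. If the ground is the Euclidean plane and the shell is real analytic, any two configurations are joined by a time-optimal path of this form.*
2. *If $Q<0$ somewhere, there is a nonempty open set of endpoint pairs for which every time-optimal path reverses infinitely many times. The set can be chosen so that the durations are arbitrarily small.*
3. *No finite list of concatenations of these segments is sufficient. Among maneuvers of duration at most $\ell$, the number of segments needed grows at least logarithmically as $\ell\to0$.*

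## VIII. Examples: The Spherical Robot

For a ball of radius $\rho$, we have $K_1=\rho^{-2}$, and (1) becomes

$$\rho^2Q=K_0+\frac{\nabla^2K_0(e,e)}{\rho^{-2}-K_0}+\frac{2\,dK_0(e)^2}{(\rho^{-2}-K_0)^2},\tag{19}$$

where $e$ is the heading on the ground.

**Corollary 1.** *On complete, simply connected ground of constant curvature $K_0<\rho^{-2}$, finite concatenations of segments suffice for all boundary conditions if and only if $K_0\ge0$.*

*Proof.* Here $Q=K_0/\rho^2$, and the ground is the plane when $K_0=0$. Apply Theorem 1. ∎

On hyperbolic ground, (2) is a left-invariant problem on $PSL(2,\mathbb R)\times SO(3)$. It therefore has an open set of targets that are reached optimally from the identity only by chattering.

**Corollary 2.** *Fix a compact, connected, oriented, real analytic ground, and let $\rho$ be sufficiently small. If $K_0>0$ everywhere, every optimal path has finitely many segments. If $K_0<0$ somewhere, chattering is unavoidable on an open set of boundary conditions.*

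*Proof.* By (19), $\rho^2Q\to K_0$ uniformly as $\rho\to0$. Apply Theorem 1. ∎

## IX. Conclusion

Prescribing the ground configuration together with the shell attitude removes the finite list found in [1]. For analytic surfaces, three primitives still suffice when $Q>0$ or the ground is planar, although the number of segments is unbounded. Where $Q<0$, as for a small ball on a saddle, exact time-optimality can require infinitely many reversals.

Several questions remain open. The criterion does not decide the case in which $Q\ge0$ has zeros, except for planar ground. The finiteness proof uses analyticity. It also gives neither an upper bound on the number of segments for a given target nor a synthesis.

## Appendix

### A. Proof of Lemma 1

Here $a\equiv c\equiv0$. Since $(v,u)\ne0$ almost everywhere, (3) gives $b\equiv0$ and then $vDc_1=0$. Hence $c_1^2$ is constant. Also $(a_1,b_1,c_1)\ne0$, because $\lambda\ne0$.

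On an interval where one control vanishes, optimality forces the other to be constantly $1$ or constantly $-1$. If $c_1\ne0$, the path is therefore a single $\mathsf T$ segment.

If $c_1\equiv0$, then $vb_1=0$. Each component of $\{b_1\ne0\}$ is a $\mathsf T$ segment on which $\ddot b_1=-b_1$. Components not reaching an end of the path have length $\pi$, so there are finitely many. On the remaining intervals $ua_1=0$ and $a_1\ne0$, so they are straight rolls. ∎

### B. Proof of Lemma 3

For a slow turn, use its covector $\lambda$. For a straight roll, use the solution of (3) with $a=b=c=b_1=c_1=0$ and $a_1=1$. In both cases $a=b=0$ and $c=u_*$.

Choose a four-dimensional submanifold containing $\gamma$ and transverse to $\operatorname{span}(Y,V)$. Give it coordinates $(s,y)$ with $\gamma(t)=(t,0)$. Flow from it along $Y$ for time $n$, and then along $V$ for time $\psi$.

In the resulting coordinates $V=\partial_\psi$, and $Y=\partial_n$ on $\{\psi=0\}$. The relations $[V,X]=Y$ and $[V,Y]=-X$ give

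$$X=\cos\psi\,Z+\sin\psi\,\partial_n,\qquad Y=-\sin\psi\,Z+\cos\psi\,\partial_n,$$

where the coefficients of $Z$ do not depend on $\psi$. Since $\dot\gamma=\partial_s$, we have $Z=(\partial_s-u_*\partial_\psi)/v_*(s)$ at $n=y=0$. This proves the first four equations of (9).

Set $\Theta=u_*(s+\psi)+\langle\chi(s),y\rangle$, choosing $\chi$ so that $d\Theta=\lambda$ along $\gamma$. Put $f=-Z\Theta$, a function of $(s,y,n)$. Then

$$V\Theta=u_*,\qquad X\Theta=-f\cos\psi,\qquad Y\Theta=f\sin\psi.$$

On $\gamma$ we have $f=-a=0$. Because $d\Theta(\gamma(t))$ solves the adjoint equation, the differential of $(v_*(t)X+u_*V)\Theta$ vanishes at $\gamma(t)$. Hence $df=0$ on $\gamma$.

It remains to compute $f_{nn}$. We have

$$W\Theta=X(f\sin\psi)+Y(f\cos\psi)=f_n+f\,Z\psi.$$

On $\gamma$, therefore,

$$f_{nn}=[Y,W]\Theta=\lambda([Y,W])=(YK_0)c_0+(YK_1)c_1+Da_1.$$

For the straight roll, this equals $D$. For the slow turn, $c_0=K_1/D$ and $c_1=-K_0/D$, so it equals $D(YF+a_1)=DA=-v_*Q$. Taylor's formula completes the proof. ∎

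### C. Proof of Lemma 4

It suffices to consider a short path $\Gamma$, of duration $L$, in the chart of Lemma 3. In (a), $\Gamma$ is a slow turn. In (b), it is a slow turn for $t\le0$ and a turn in place for $0\le t\le\delta$. In both cases $n=y=0$ along $\Gamma$, and its speed satisfies $\sup|v_\Gamma|<1$.

First-order variations of $v$ produce every variation of the terminal $(s,y,n)$. Otherwise a nonzero terminal covector would annihilate $V$ and all these variations. Transported along $\Gamma$, it would have $a\equiv0$, and hence $b\equiv c\equiv0$. On the slow turn, (3) would then give $c_1=b_1=a_1=0$, a contradiction.

Allow also $u\equiv1-\eta$, with $\eta$ constant. By (9), the first variation of the terminal $\Theta$ is $-\eta L$. Since $(s,y,n,\Theta)$ are coordinates, the endpoint map is a submersion in $(v,\eta)$.

Let $v_1$ be a bounded variation of the speed with no first-order effect on the terminal $(s,y,n)$. The implicit function theorem gives controls

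$$v=v_\Gamma+\varepsilon v_1+O(\varepsilon^2),\qquad u=1-\eta,\qquad \eta=O(\varepsilon^2),$$

with the same endpoints and duration as $\Gamma$. Comparing $\Theta$ yields

$$\eta L=-\int vf\cos\psi\,dt.\tag{20}$$

If $\eta>0$, both controls lie strictly within their bounds. The new path can then be traversed faster, so $\Gamma$ is not optimal. Below, the subscript $1$ on a coordinate denotes its first variation.

*(a)* Choose any such $v_1\ne0$. Then $n_1\not\equiv0$, since otherwise the linearization of (9) would give, successively, $y_1=\psi_1=s_1=v_1=0$. As in (10), $\sup|y_1|\lesssim\int|n_1|$. Thus

$$\int vf\cos\psi=\varepsilon^2\left(\int v_*h\,n_1^2+O(L)\int n_1^2\right)+O(\varepsilon^3).$$

Since $h<0$, this is negative for small $L$ and then small $\varepsilon\ne0$. By (20), $\eta>0$.

*(b)* On the turn in place, $\psi=t$. Choose $n_1\in C_c^\infty(0,\delta)$ with

$$\int\frac{n_1}{\sin^2t}\,dt=0,\qquad \int\frac{n_1^3}{\sin^2t}\,dt\ne0.$$

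A narrow positive bump balanced by a wide negative one will do. Put $v_1=\dot n_1/\sin t$ on $(0,\delta)$ and $v_1=0$ elsewhere.

By (9), the first variation of $n$ is $n_1$, and $y_1\equiv0$. The terminal $s_1$ is proportional to $\int\dot n_1\cot t\,dt=0$, so $v_1$ is of the required kind.

On the slow turn, the perturbed path has $f=O(\varepsilon^4)$. Consequently,

$$\int vf\cos\psi=\varepsilon^3h(0)\int n_1^2\dot n_1\cot t\,dt+O(\varepsilon^4)
=\frac{\varepsilon^3h(0)}3\int\frac{n_1^3}{\sin^2t}\,dt+O(\varepsilon^4).$$

As $h(0)\ne0$, this is negative for small $\varepsilon$ of one sign. By (20), $\eta>0$. ∎
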